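# TiltTail: Optimal Relative-Error Estimation of Dense Subgraph Surprisingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ users in a network of $n$ share far more links than $k$ random users would. How small a probability can we reliably attach to this, having seen only the one network? Hooi et al. (2020) proved that a generalized Pareto estimate of the tail probability $p$ is consistent in relative error under a graphon model. Their theorem gives no rate and does not say how small $p$ may be. We determine the optimal rate, and the range of $p$ on which it holds.

Let $L=\log(e/p)$. Assume that edge probabilities are at most $\rho$, where $k\rho\ge1$, and that the degree function has standard deviation of order $\rho$. Our estimator (a) has relative error $O(\sqrt{kL/n})$ whenever $L\le c\min\{k,n/k\}$, and (b) runs in expected time quasi-linear in the expected number of edges. We also show that (c) this rate is optimal once $L$ exceeds a constant, and the range is optimal up to constants when $k\rho\ge\log^2 n$. For arbitrary graphons and $p\ge 3k/n$, the same estimator has error $O(\sqrt{k/(np)})$, which is optimal in the worst case.

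## Introduction

How surprising is a subgraph with $k$ nodes and $x$ edges? Hooi et al. (2020) measure this by the probability $p$ that a random subgraph of the same size has at least as many edges. Their TAIL estimator fits a generalized Pareto (GP) distribution to the largest $\epsilon N$ edge counts among $N$ random subsets. Their main result (Theorem 2 there) states that, under a graphon model, there are sequences $N_n\to\infty$ and $\epsilon_n\to0$ for which the ratio of the estimated to the true tail tends to 1 in probability. The ratio is evaluated at one threshold, a fixed multiple of the GP scale above the fitted location.

The subgraphs worth investigating lie much further out, and counting random subsets needs about $1/p$ samples to reach them. We show that GP extrapolation does not bridge this gap. We therefore keep the graphon model, the target and the error criterion, and replace the estimator. Our method, TILTTAIL, builds dense subsets one node at a time and corrects for this bias with importance weights.

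Our contributions are:

- **Accuracy:** for bounded, possibly sparse graphons with heterogeneous degrees and $k\rho\ge1$, we obtain relative error $O(\sqrt{kL/n})$ for $L\le c\min\{k,n/k\}$ (Theorem 1). At $k=\lfloor\sqrt n\rfloor$, this gives consistency for every $p=e^{-o(\sqrt n)}$. A weaker bound holds for all graphons.
- **Algorithm:** under the same assumptions, the estimate takes quasi-linear expected time, however small $p$ is.
- **Optimality:** no estimator improves the rate once $L$ exceeds a constant. When $k\rho\ge\log^2 n$, none enlarges the range by more than a constant factor (Theorem 2).
- **Limits of extrapolation:** for these graphons and $1\ll\ell\ll k$, no GP curve fits the tail throughout $e^{-2\ell}\le p\le e^{-\ell}$ (Proposition 1).

## Related Work

**Resampling networks:** subsampling and the bootstrap for graphons are studied by Bhattacharyya and Bickel (2015), Green and Shalizi (2022), and Lunde and Sarkar (2023). Zhang and Xia (2022) prove higher-order accuracy. These results control the additive error of a distribution function, which says little about exponentially small probabilities.

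**Tails under a known graphon:** Féray, Méliot and Nikeghbali (2020) give relative-error formulas for subgraph counts in terms of population moments. These hold up to $o(k^{1/4})$ standard deviations, that is, for $L=o(\sqrt k)$. Our Lemma 1 combines their cumulant bound with Cramér's classical tilting method.

**Rare events from data:** for i.i.d. sums, the empirical saddlepoint approximation goes back at least to Feuerverger (1989). Huang, Lam and Liu (2024) analyze the effect of missing tail data and derive heuristic sample-size requirements. Our variance bound, Lemma 2, is in the spirit of the level-$d$ inequalities for global functions of Keller, Lifshitz and Marcus (2023), but we prove it directly.

**Computation:** Barvinok and Della Pella (2018) approximate the partition function of dense $k$-subsets of an arbitrary graph in quasi-polynomial time, for a bounded range of tilts. Guiding a sequential sampler by a deterministic approximation is an idea we take from twisted sequential Monte Carlo (Lindsten, Helske and Vihola 2018). Boosting confidence by medians is standard (Jerrum, Valiant and Vazirani 1986).

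## Background: Graphons

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To generate $G(n,W)$, draw independent uniform variables $X_i$ and $Y_{ij}$, and join $i$ to $j$ when $Y_{ij}\le W(X_i,X_j)$. We call $X_i$ the position of node $i$. The degree function is $d(y)=\int_0^1W(y,y')\,dy'$.

**Definition 1.** For $0<\rho\le1$ and $\sigma>0$, the class $\mathcal W(\rho,\sigma)$ consists of the graphons with $W\le\rho$ and $\operatorname{Var}d(X_1)\ge\sigma^2\rho^2$.

Every fixed graphon whose degree function is not almost everywhere constant lies in some $\mathcal W(1,\sigma)$. We assume no smoothness, and $W,\rho,k$ may all depend on $n$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\sigma$.

## Problem Definition

| Symbol | Meaning |
|---|---|
| $G,\ A,\ E$ | observed graph, its adjacency matrix and its edge set |
| $e(S)$ | mass (number of edges) of the node set $S$ |
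| $M$ | mass of $G(k,W)$, where $2\le k\le n$ |
| $p=p_W(x)$ | $P(M\ge x)$ |
| $L=L(x)$ | $\log(e/p)$ |
| $\kappa$ | $k\rho$ |
| $s\ge3$ | confidence parameter |

**Problem 1 (Tail Estimation).**
**Given:** one graph $G\sim G(n,W)$ with $W$ unknown, a size $k$ and a mass $x$.
**Output:** an estimate $\hat p$ such that $\hat p/p$ is close to 1.

## Proposed Approach

TILTTAIL takes $\rho,\sigma,s$ as parameters. It splits the nodes, without looking at the edges, into $B=\lceil16s\rceil$ disjoint blocks of size $n_0=\lfloor n/B\rfloor$. Each block contains:

- groups $V_1,\dots,V_k$ of size $m=\lfloor n_0/(2k)\rfloor$, with union $V$;
- pilot layers $P_0,\dots,P_T$, disjoint from $V$, with $|P_t|=2^t$. Here $T$ is the largest integer with $2^{T+1}\le n_0/2$.

We also write $P_{T+1}=V$. A *transversal* is a set with one node from each group. For a tilt $u\ge0$, put

$$\lambda=u/\kappa,\quad \tau=e^\lambda-1,\quad \alpha=\tau\rho,\quad \theta=\alpha(k-1),\quad \theta_j=\alpha(k-j).$$

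### Pilot Scores

The score of a node predicts how many edges it will receive from nodes chosen later. Set $\hat h=0$ on $P_0$. Once a layer is scored, give its nodes weights $\omega_v\propto e^{\theta\hat h(v)}$ that sum to 1, and score the next layer by

$$\hat h(v)=\min\Big\{1,\ \rho^{-1}\sum_{v'\in P_t}\omega_{v'}A_{vv'}\Big\},\qquad v\in P_{t+1}.$$

The predicted mass at tilt $u$ is

$$\hat x(u)=\binom k2e^\lambda\sum_{v,v'\in V,\ v\ne v'}\omega_v\omega_{v'}A_{vv'}.$$

### Tilted Sampler

For $j=1,\dots,k$, choose $v_j\in V_j$ with probability proportional to

$$a_j(v)=\exp\Big(\lambda\sum_{i<j}A_{vv_i}+\theta_j\hat h(v)\Big).$$

Let $z_j$ be the average of $a_j$ over $V_j$. Return $S=\{v_1,\dots,v_k\}$ with the weight $R=\prod_jz_j/a_j(v_j)$. Each transversal $S$ is produced with probability $m^{-k}/R(S)$.

### TILTTAIL Algorithm

Let $u_*$ be a small constant depending on $\sigma$, fixed in the proofs. Let $u_i=i/\sqrt k$ and $J=\lfloor\min\{u_*\sqrt k,\sqrt m\}\rfloor$.

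**Algorithm 1.**

1. Let $\bar p$ be the fraction of $m_0=\lfloor n/k\rfloor$ fixed disjoint $k$-sets that have mass at least $x$. If $m=0$, return $\bar p$.
2. In each block:
   - Put $\hat x_0=-\infty$, $\hat x_{J+1}=+\infty$, and $\hat x_i=\hat x(u_i)$ for $1\le i\le J$. By bisection, find $i$ with $\hat x_i<x\le\hat x_{i+1}$.
   - Run the sampler $m$ times at tilt $u_i$, and average $R\,\mathbf 1\{e(S)\ge x\}$.
3. Take a median of the block averages. Return the point nearest to it in
$$\mathcal C=\{q\in[0,1]:|\sqrt q-\sqrt{\bar p}|\le\sqrt{2s/m_0}\}.$$

### Scalability

We count arithmetic operations and exponentials at unit cost. Each bisection step takes time linear in the size of the block, and there are $O(\log n)$ steps. One run of the sampler takes $O(km+k\Delta)$, where $\Delta$ is the maximum degree. The total is $O((n+|E|)\log n+n^2/k+n\Delta)$.

If $W\le\rho$, then $\mathbb E\Delta=O(n\rho+\log n)$. So for $k\rho\ge1$ the expected time is $O(n^2\rho\log n)$. On $\mathcal W(\rho,\sigma)$ we have $\sigma^2\rho^2\le\operatorname{Var}d\le\rho\,\mathbb Ed$, and hence $\mathbb E|E|\asymp n^2\rho$. The expected time is therefore $O(\mathbb E|E|\log n)$.

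## Theoretical Results

All proofs are in the supplementary material below.

### Consistency

**Theorem 1 (Rate of consistency).** *Each of the following bounds holds with probability at least $1-e^{-s}$.*

*(a) For any graphon $W$, if $p\ge ks/n$, then*
$$|\hat p/p-1|\le C\sqrt{ks/(np)}.$$

*(b) If $W\in\mathcal W(\rho,\sigma)$, $k\rho\ge1$ and $L\le c\min\{k,\ n/(ks)\}$, then*
$$|\hat p/p-1|\le C\sqrt{ksL/n}.$$

In practice, the set being scored is found by searching the graph. There are at most $n^3$ pairs $(k,x)$ with $x$ a possible mass, so a union bound covers this case.

**Corollary 1.** *Let $n\ge3$ and $s=4\log n$, and use one run for each pair $(k,x)$. With probability at least $1-1/n$, both bounds hold simultaneously at $(k,x)=(|S|,e(S))$ for all node sets $S$ that satisfy their hypotheses.*

The union bound covers every integer threshold. So for every graphon, TILTTAIL has the ratio consistency of Hooi et al. at any data-dependent threshold with $p\gg k\log n/n$. On $\mathcal W(\rho,\sigma)$ with $k\rho\ge1$, it has this property down to exponentially small $p$.

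### Optimality

**Theorem 2 (Lower bounds).** *In each case, the graphons do not depend on the estimator $\hat p\ge0$.*

*(a) Let $W\in\mathcal W(\rho,\sigma)$, $k\rho\ge1$, $3\le s\le n/k$ and $C\le L\le ck$. There is $W'\in\mathcal W(\rho,\sigma/2)$ with $p_{W'}(x)\ge p_W(x)$ such that, under one of $W$ and $W'$, the error $|\log(\hat p/p)|$ is at least $c\sqrt{ksL/n}$ with probability greater than $e^{-s}$.*

*(b) Let $n\ge C$ and $k\rho\ge\log^2n$. There are $W,W'\in\mathcal W(\rho,1/10)$ and $x$, with both tail probabilities at least $e^{-Ck}$, such that under one of them $\hat p$ errs by a factor of at least $\sqrt2$ with probability at least $0.45$.*

*(c) Let $s\ge3$ and $ks/n\le q\le1/8$. There are graphons with $p_W(1)=q\le p_{W'}(1)$ such that, under one of them, $|\log(\hat p/p)|\ge c\sqrt{ks/(nq)}$ with probability greater than $e^{-s}$.*

Part (a) matches Theorem 1(b) near every graphon of the class, including the dependence on $s$. It also shows that consistency requires $kL/n\to0$ in this range. Part (b) accounts for the restriction $L\le ck$. Part (c) shows that Theorem 1(a) cannot be improved without an assumption on $W$.

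### Limits of Extrapolation

**Proposition 1.** *Let $W\in\mathcal W(\rho,\sigma)$, $k\rho\ge1$, $\ell\to\infty$ and $\ell=o(k)$, and fix $a>1$. No sequence of curves $q(x)=\epsilon\,(1-\mathrm{GPD}(x))$, with any $\epsilon>0$ and any GP distribution functions $\mathrm{GPD}$, satisfies $\log q(x)/\log p_W(x)\to1$ uniformly on $\{x:\ell\le L(x)\le a\ell\}$.*

Thus no tuning of TAIL produces a fitted curve that is accurate across the range of Theorem 1(b).

## Conclusion

For bounded graphons with heterogeneous degrees and $k\rho\ge1$, one network determines subgraph surprisingness to relative error $\sqrt{kL/n}$ on the range $L\le c\min\{k,n/k\}$. This rate is optimal once $L$ exceeds a constant, and it is attained in quasi-linear expected time.

For regular graphons, and for $k\rho<1$, we prove only Theorem 1(a). We have not optimized the constants or tested the algorithm on data. As in Hooi et al., $p$ refers to one random subset, with no correction for searching over many.

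## Supplementary Material: Proofs

In Lemmas 1–5 we assume that $W\in\mathcal W(\rho,\sigma)$, $\kappa\ge1$ and $k\ge C$. The last condition follows from $1\le L\le ck$ when $c$ is small. We decrease $u_*$ finitely many times, and choose the constants in the theorems afterwards. For $u\le u_*$ we have $\alpha\le2u/k$ and $\theta\le2u$.

### Shape of the Tail

Let $\phi=(d-\mathbb Ed)/\rho$ and $\Phi=\sum_{i\le k}\phi(X_i)$. Define

$$\Lambda(u,t)=\log\mathbb Ee^{uM/\kappa+t\Phi},\qquad\Lambda(u)=\Lambda(u,0).$$

Let $P_u$ have density $e^{uM/\kappa-\Lambda(u)}$. Put $x(u)=\mathbb E_uM=\kappa\Lambda'(u)$ and $I(u)=u\Lambda'(u)-\Lambda(u)$.

**Lemma 1.** *For $0\le u\le u_*$ and $|t|\le u_*$, the derivatives of $\Lambda$ of order at most 3 are $O(k)$, and $\partial_u^2\Lambda,\ \partial_u\partial_t\Lambda\ge ck$. At $x=x(u)$,*

$$p\asymp\frac{e^{-I(u)}}{1+u\sqrt k},\qquad L\asymp1+ku^2,\qquad\mathbb E\min\{1,e^{2\lambda(M-x)}\}\le Cp.\tag{1}$$

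*Proof.* We use the following bound (Féray, Méliot and Nikeghbali 2020, Theorem 5). Take $N$ real variables bounded by $a$ in absolute value, with a dependency graph of maximum degree less than $D$. The $r$th cumulant of their sum is at most $N(2D)^{r-1}r^{r-2}a^r$ in absolute value.

For a real symmetric kernel $K$, the $r$th cumulant of $\sum_{i<j}K(X_i,X_j)$ is therefore at most $k\,r!\,(4ek\|K\|_\infty)^r$ in absolute value. This cumulant is a homogeneous polynomial of degree $r$ in $K$. Polarization costs a factor $e^r$, and separating real and imaginary parts costs $2^r$. So the bound $k\,r!\,(8e^2k\|K\|_\infty)^r$ holds for complex $K$.

Averaging over the edges gives $e^{\Lambda(u,t)}=\mathbb E\exp\sum_{i<j}K(X_i,X_j)$, where

$$K(y,y')=\log\big(1+(e^{u/\kappa}-1)W(y,y')\big)+t\,\frac{\phi(y)+\phi(y')}{k-1}.$$

For small complex $u,t$ we have $\|K\|_\infty\le C(|u|+|t|)/k$. The cumulant series thus extends $\Lambda$ analytically to a fixed polydisc, on which $|\Lambda|\le k$. Cauchy's estimates bound the derivatives on a smaller polydisc.

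At the origin, $\partial_u\partial_t\Lambda=\operatorname{Cov}(M,\Phi)/\kappa=(k-1)\mathbb E\phi^2$. By Cauchy–Schwarz, $\partial_u^2\Lambda\ge(k-1)^2\mathbb E\phi^2/k$ there. Since $\mathbb E\phi^2\ge\sigma^2$, the third-derivative bounds extend these lower bounds to a neighborhood. In particular, $I(u)\asymp ku^2$.

Let $\tilde M$ be $M$ standardized under $P_u$. For $|y|\le c\sqrt k$, Taylor's formula gives
$$\log\mathbb E_ue^{iy\tilde M}=-y^2/2+O(|y|^3/\sqrt k).$$
By Esseen's smoothing inequality, $\tilde M$ is within Kolmogorov distance $C/\sqrt k$ of a standard normal. With $b=u\sqrt{\Lambda''(u)}\asymp u\sqrt k$,

$$p=e^{-I(u)}\,\mathbb E_u[e^{-b\tilde M};\tilde M\ge0],\qquad\mathbb E\min\{1,e^{2\lambda(M-x)}\}=e^{-I(u)}\,\mathbb E_ue^{-b|\tilde M|}.$$

Both integrands have total variation at most 2, and both Gaussian expectations are of order $1/(1+b)$. For small $u_*$ and large $k$, the error $O(1/\sqrt k)$ is at most half of each. This proves the first and third claims of (1). The second follows from the first and the Chernoff bound $p\le e^{-I(u)}$. ∎

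For $x\le x(u_*)$, define the *saddle point* of $x$ to be the solution $u$ of $x(u)=x$, or $u=0$ if $x<x(0)$. In the latter case $p\ge c$, so (1) still holds.

### Statistical Error

Let $U$ be the fraction of transversals of a block that have mass at least $x$. Then $\mathbb EU=p$.

**Lemma 2.** *If $x\le x(u_*)$ and $L\le m$, then $\operatorname{Var}U\le Cp^2L/m$.*

*Proof.* Couple two copies of $G(k,W)$ as follows. Each node is shared independently with probability $r$. The copies use the same $X_i$ if $i$ is shared, and the same $Y_{ij}$ if both $i$ and $j$ are shared. All other variables are independent. For a function $f$ of the variables, let $\Psi_f(r)$ be the expected product of its values on the two copies.

Take $f=\mathbf 1\{M\ge x\}$, so that $\mathbb EU^2=\Psi_f(1/m)$. Let $f=\sum_Ff_F$ be the orthogonal Hoeffding decomposition over sets $F$ of variables. Then $\Psi_f(r)=\sum_Fr^{v(F)}\|f_F\|_2^2$, where $v(F)$ is the number of nodes involved in $F$. This polynomial has nonnegative coefficients and constant term $p^2$. Hence

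$$\operatorname{Var}U\le(L/m)\Psi_f(1/L)\le(L/m)\Psi_g(1/L),$$

where $g=\min\{1,e^{2\lambda(M-x)}\}\ge f$ and $u$ is the saddle point.

Let $\mathcal F_j$ be generated by the variables involving only nodes $1,\dots,j$, and put $g_j=\mathbb E[g\mid\mathcal F_j]$. Let $g^-$ be the value of $g$ after deleting the edges at node $j$, and put
$$\gamma_j=\mathbb E[g^-\mid\mathcal F_{j-1}]=\mathbb E[g^-\mid\mathcal F_j].$$
The count $N_j=\#\{i\ne j:Y_{ij}\le\rho\}$ is $\mathrm{Bin}(k-1,\rho)$. It is independent of $\mathcal F_{j-1}$, and conditionally independent of $g^-$ given $\mathcal F_j$. Since $g^-\le g\le g^-e^{2\lambda N_j}$,

$$\operatorname{Var}(g_j\mid\mathcal F_{j-1})\le\mathbb E[(g_j-\gamma_j)^2\mid\mathcal F_{j-1}]\le\gamma_j^2\,\mathbb E(e^{2\lambda N_j}-1)^2\le Cu^2g_{j-1}^2.$$

The last step uses $\gamma_j\le g_{j-1}$, the convexity bound $e^{2uN_j/\kappa}-1\le u\,e^{2N_j/\kappa}$, and $\mathbb Ee^{4N_j/\kappa}\le\exp(e^4-1)$.

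Now reveal both copies node by node. Given their joint past, the new variables of the two copies are independent unless node $j$ is shared. In either case they have the correct marginals. By Cauchy–Schwarz,

$$\mathbb E[g_jg_j'\mid\text{past}]\le(1+Cru^2)\,g_{j-1}g'_{j-1}.$$

Therefore $\Psi_g(1/L)\le(\mathbb Eg)^2e^{Cku^2/L}\le Cp^2$, by (1). ∎

### Mean-Field Approximation

Fix $u\le u_*$ and put $w=W/\rho$. Let $\pi$ be a probability measure, and let $f,h,h'$ take values in $[0,1]$. Differentiating along the segment from $h$ to $h'$ gives

$$\left|\frac{\pi(fe^{\theta h})}{\pi(e^{\theta h})}-\frac{\pi(fe^{\theta h'})}{\pi(e^{\theta h'})}\right|\le2\theta\,\pi(|h-h'|).\tag{2}$$

Indeed, the derivative is $\theta$ times a covariance under a law with density at most $e^\theta\le2$. By the contraction principle, there is $h:[0,1]\to[0,1]$ with

$$h(y)=\int w(y,y')\,\nu(dy'),\qquad\nu(dy)=e^{\theta h(y)}dy/z_*,$$

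where $z_*$ normalizes $\nu$. Write $\bar h=\nu(h)$, $h_i=h(X_i)$ and $w_{ij}=w(X_i,X_j)$. Define

$$D_j(y)=\alpha\sum_{i<j}\big(w(y,X_i)-h(y)-h_i+\bar h\big),\qquad Q_j=\nu(D_j^2),\qquad Z_*=z_*^k\,e^{-\alpha\binom k2\bar h}.$$

Each summand of $D_j$ is centered under $\nu$ in each argument, and $|D_j|\le2\theta$. Summing over $j$ gives the identity of measures

$$e^{\alpha\sum_{i<j}w_{ij}}\,dX_1\cdots dX_k=Z_*\,e^{\sum_jD_j(X_j)}\,d\nu^{\otimes k}.\tag{3}$$

**Lemma 3.** *(a) Let $\zeta_1,\dots,\zeta_k$ be adapted to an i.i.d. sequence whose $j$th term includes $X_j\sim\nu$. Suppose that $|\zeta_j|\le1/2$, $\mathbb E[\zeta_j\mid\mathrm{past}]\le\gamma$ and $\mathbb E[\zeta_j^2\mid\mathrm{past}]\le4Q_j+\gamma$. Then*
$$\mathbb E_\nu\exp\Big(\sum\zeta_j+2\sum Q_j\Big)\le2e^{3k\gamma}.$$

*(b) We have $e^{\Lambda(u)}\ge cZ_*$ and $\big|x(u)-\binom k2e^\lambda\rho\bar h\big|\le C\kappa\sqrt k$.*

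*Proof.* (a) For fixed $y$, Hoeffding's lemma shows that $D_j(y)$ is sub-Gaussian with variance proxy $4\alpha^2k\le16u^2/k$. Hence $\mathbb E_\nu e^{20kD_j(y)^2}\le2$ for small $u_*$. Jensen's inequality over $j$ and $y$ gives $\mathbb E_\nu e^{20\sum Q_j}\le2$.

Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\mathbb E[e^{2\zeta_j}\mid\text{past}]\le e^{6\gamma+16Q_j}$. Thus $\mathbb E_\nu e^{2\sum\zeta_j-16\sum Q_j}\le e^{6k\gamma}$. Cauchy–Schwarz combines the two bounds.

(b) Under $P_u$, the positions have density $e^{-\Lambda(u)}\prod_{i<j}(1+\alpha w_{ij})$. Since $\alpha k\le2u$, the product is within constant factors of $e^{\alpha\sum w_{ij}}$. Then (3) and Jensen's inequality give $e^{\Lambda(u)}\ge cZ_*$.

The density of the positions relative to $\nu^{\otimes k}$ is therefore at most $Ce^{\sum D_j(X_j)}$. Its $L^2$ norm is $O(1)$, by part (a) with $\zeta_j=2D_j(X_j)$. Moreover,

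$$\mathbb E_u[M\mid X]=\sum_{i<j}\frac{e^\lambda\rho w_{ij}}{1+\alpha w_{ij}}=e^\lambda\rho\sum_{i<j}w_{ij}+O(\kappa).$$

Under $\nu^{\otimes k}$, the last sum has mean $\binom k2\bar h$ and variance $O(k^3)$. Cauchy–Schwarz finishes the proof. ∎

### Accuracy of the Pilot

Let $\delta_v=\hat h(v)-h(X_v)$, and let $\mathcal P$ be the information in the variables involving only pilot nodes. Given $\mathcal P$, the *marks* $(X_v,\hat h(v))$, $v\in V$, are i.i.d. They are independent of the variables $Y_{vv'}$ within $V$. Put $\varepsilon^2=\mathbb E[\delta_v^2\mid\mathcal P]$ for $v\in V$.

**Lemma 4.** *For $u\le u_J$, we have $\mathbb E\varepsilon^2\le C/m$ and $\mathbb E(\hat x(u)-x(u))^2\le C\kappa^2k$.*

*Proof.* Let $\eta_t=\mathbb E\delta_v^2$ for $v\in P_t$. Truncating a score at 1 can only reduce its error. For $v\in P_{t+1}$, we pass from the untruncated score to $h(X_v)$ in three steps.

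1. Replace $A_{vv'}/\rho$ by $w(X_v,X_{v'})$. The new edges are conditionally independent and $\omega_{v'}\le2/2^t$. The mean square error is at most $2/(\rho2^t)$.
2. Replace $\hat h$ by $h$ in the weights. By (2), the mean square error is at most $4\theta^2\eta_t$.
3. Replace the weighted average by $h(X_v)$. The difference is
$$\frac{\sum_{v'}e^{\theta h(X_{v'})}\big(w(X_v,X_{v'})-h(X_v)\big)}{\sum_{v'}e^{\theta h(X_{v'})}}.$$
The denominator is at least $2^t$. Given $X_v$, the terms of the numerator are independent and centered. The mean square error is at most $4/2^t$.

Hence $\eta_{t+1}\le12\theta^2\eta_t+18/(\rho2^t)$. For $12\theta^2\le1/4$, induction gives $\eta_t\le72/(\rho2^t)$. Since $\rho2^{T+1}\ge c\rho km\ge cm$, the first claim follows.

The same steps compare $\rho^{-1}\sum_{v\ne v'}\omega_v\omega_{v'}A_{vv'}$ with $\bar h$. The first, together with adding the diagonal terms, has mean square error $O(1/(\rho|V|^2))$. The second uses (2) twice and costs $O(\theta^2/m)$. The third costs $O(1/|V|)$, because the off-diagonal terms are centered and terms on disjoint pairs are independent.

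All three errors are $O(1/k)$, since $|V|\ge k$, $k\rho\ge1$ and $ku^2\le m$. Multiply by $\big(\binom k2e^\lambda\rho\big)^2$ and apply Lemma 3(b). ∎

### Variance of the Sampler

**Lemma 5.** *For $u\le u_J$, one run of the sampler satisfies*
$$\mathbb E\big[R^2e^{2\lambda e(S)}\mid\mathcal P\big]\le C\exp\big(2\Lambda(u)+Cm\varepsilon^2\big).$$

*Proof.* Condition on $\mathcal P$ throughout, and put $r=1/m$. Given the graph, the expectation equals $m^{-k}\sum_SR(S)e^{2\lambda e(S)}$. By symmetry within groups, it suffices to bound $\mathbb E[R(S)e^{2\lambda e(S)}]$ for one fixed transversal. Label its nodes $1,\dots,k$, and define

$$e_j=\sum_{i<j}A_{ij},\qquad\pi_j=\prod_{i<j}(1+\alpha w_{ij}),\qquad b_j=e^{\theta_j\hat h(j)}\pi_j.$$

Let $\bar z_j$ be the mean of $b_j$ given the first $j-1$ marks.

*Step 1: average over the other nodes.* Given the marks and edges of $S$, the weights $a_j(v)$ for $v\in V_j\setminus S$ have mean $\bar z_j$, and they are independent across $j$. So the quantity to bound is

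$$\mathbb E\prod_je^{-\theta_j\hat h(j)}e^{\lambda e_j}\Big((1-r)\bar z_j+re^{\lambda e_j+\theta_j\hat h(j)}\Big).$$

*Step 2: average over the edges of $S$.* Given the marks, the $e_j$ are independent. They satisfy $\mathbb Ee^{\lambda e_j}=\pi_j$ and $\mathbb Ee^{2\lambda e_j}\le\pi_j^2e^{\tau^2\rho k}\le\pi_j^2e^{4u^2}$. The quantity is thus at most

$$\mathbb E\prod_je^{-\theta_j\hat h(j)}\,\pi_j\,\bar z_j\,e^{\beta_j},\qquad\beta_j=r\big(e^{4u^2}b_j/\bar z_j-1\big).\tag{4}$$

Extend $\nu$ to marks by the same density $e^{\theta h(X)}/z_*=1+O(u)$. Since $1\le b_j\le e^\theta$, the variable $b_j/\bar z_j-1$ is $O(u)$. It is conditionally centered under the original law, so its conditional mean under $\nu$ is $O(u^2)$. Hence $|\beta_j|\le Cru$ and $\mathbb E_\nu[\beta_j\mid\text{past}]\le Cru^2$.

*Step 3: cancel the linear terms.* Using $1+a\le e^a$, the definition of $D_j$, and $\theta_j+\alpha(j-1)=\theta$, we get

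$$\bar z_j\le z_*\,e^{\alpha\sum_{i<j}(h_i-\bar h)}\,\nu\big(e^{\theta_j\delta+D_j}\big).$$

The last factor is at most $\exp(\theta_j\nu(\delta)+2\theta^2\nu(\delta^2)+2Q_j)$. Also $\nu(\delta^2)\le2\varepsilon^2$ and $\alpha\sum_j\sum_{i<j}h_i=\sum_i\theta_ih_i$. Therefore

$$\prod_je^{-\theta_j\hat h(j)}\bar z_j\le Z_*\exp\Big(-\sum_j\theta_j(\delta_j-\nu(\delta))+2\sum_jQ_j+Cku^2\varepsilon^2\Big).$$

Now bound $\prod_j\pi_j$ by $e^{\alpha\sum w_{ij}}$ and apply (3). Then (4) is at most

$$Z_*^2\,e^{Cku^2\varepsilon^2}\,\mathbb E_\nu\exp\Big(\sum\zeta_j+2\sum Q_j\Big),\qquad\zeta_j=D_j(X_j)-\theta_j(\delta_j-\nu(\delta))+\beta_j.$$

These $\zeta_j$ satisfy Lemma 3(a) with $\gamma=Cu^2(\varepsilon^2+r)$. The claim follows from Lemma 3(b) and $ku^2\le m$. ∎

### Proof of Theorem 1

(a) The count $m_0\bar p$ is $\mathrm{Bin}(m_0,p)$. The relative entropy between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. So the Chernoff bound gives $P(p\notin\mathcal C)\le2e^{-2s}$. If $p\in\mathcal C$, then $|\sqrt{\hat p}-\sqrt p|\le2\sqrt{2s/m_0}$. Since $m_0\ge n/(2k)$ and $p\ge ks/n$, the bound follows.

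(b) Here $m\asymp n/(ks)$ and $J^2\asymp\min\{k,m\}$. For small $c$, the hypothesis and (1) give $L\le m$ and $x<x(u_J)$. Let $u$ be the saddle point of $x$, and consider one block.

*Choice of tilt.* By Lemma 1, consecutive values $x(u_i)$ differ by order $\kappa\sqrt k$. Consider the event that

$$|\hat x_i-x(u_i)|\le\tfrac12|x(u_i)-x|+K\kappa\sqrt k\qquad\text{for all }1\le i\le J.$$

By Lemma 4 and Markov's inequality, it fails with probability at most $\sum_{l\ge0}C/(cl+K)^2$. Fix the constant $K$ so that this is at most $1/16$.

On this event, the selected index satisfies $x(u_i)\le x+2K\kappa\sqrt k$ unless $i=0$. It also satisfies $x(u_{i+1})\ge x-2K\kappa\sqrt k$ unless $i=J$, and we know that $x<x(u_J)$. So either

$$|x(u_i)-x|\le C\kappa\sqrt k,\tag{5}$$

or $i=0$ and $x<x(0)$. Call such indices admissible. They form a deterministic set of size $O(1)$.

*Monte Carlo error.* By Lemma 4, with probability at least $15/16$ we have $m\varepsilon^2\le C$ at every admissible tilt. If (5) holds, then $|u_i-u|\le C/\sqrt k$, and convexity gives

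$$\Lambda(u_i)-u_ix/\kappa\le-I(u)+(u_i-u)(x(u_i)-x)/\kappa\le-I(u)+C.$$

We have $\mathbf 1\{e(S)\ge x\}\le e^{2u_i(e(S)-x)/\kappa}$. So Lemma 5 and (1) give

$$\mathbb E[R^2\mathbf 1\{e(S)\ge x\}\mid\mathcal P]\le Ce^{-2I(u)}\le CLp^2.$$

In the other admissible case, $R=1$ and $p\ge c$, so the same bound holds.

Imagine making $m$ runs at every tilt and reporting the selected average. This does not change the law of the output. Given the graph, the runs are independent and unbiased for $U$. By Chebyshev's inequality and a union bound, all admissible averages are within $Cp\sqrt{L/m}$ of $U$, except with further probability $1/16$.

*Combining the errors.* By Lemma 2, $|U-p|\le Cp\sqrt{L/m}$ with probability at least $15/16$. So each block has relative error at most $C\sqrt{L/m}$ with probability at least $3/4$.

The blocks are independent. By Hoeffding's inequality, their median has the same accuracy except with probability $e^{-B/8}\le e^{-2s}$. If $p\in\mathcal C$, projecting onto $\mathcal C$ cannot increase the error. The total failure probability is at most $3e^{-2s}\le e^{-s}$. ∎

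### Proof of Theorem 2

We use the Bretagnolle–Huber inequality (see Tsybakov 2009, Chapter 2): the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. If $\mathrm{KL}\le s/2$ and $s\ge3$, one of them exceeds $e^{-s}$. Under one of the two models, any estimator then has logarithmic error at least $\frac12|\log(p_{W'}/p_W)|$ with probability greater than $e^{-s}$.

(a) Put $t=\sqrt{s/n}\le k^{-1/2}$. Draw the positions with density $e^{t\phi}/\psi$, where $\psi=\mathbb Ee^{t\phi(X_1)}\le e^{t^2/2}$. A quantile transformation turns this model into a graphon $W'$. The density is $1+O(t)$ and the degrees change by $O(t\rho)$, so $W'\in\mathcal W(\rho,\sigma/2)$ for large $k$.

By data processing, the relative entropy of $G(n,W)$ with respect to $G(n,W')$ is at most $n\log\psi\le s/2$. By Jensen's inequality,

$$\log\frac{p_{W'}}{p_W}=\log\mathbb E[e^{t\Phi}\mid M\ge x]-k\log\psi\ge t\,\mathbb E[\Phi\mid M\ge x]-kt^2/2.\tag{6}$$

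Since $C\le L\le ck$, we have $x=x(u)$ with $u\asymp\sqrt{L/k}$. The law conditioned on $M\ge x$ has density at most $e^{-I(u)}/p\le C\sqrt L$ relative to $P_u$. Lemma 1 and $\partial_t\Lambda(0,0)=0$ give $\partial_t\Lambda(u,0)\ge cku$. Applying Jensen's inequality again,

$$\exp\Big(-\frac{\mathbb E[\Phi\mid M\ge x]}{\sqrt k}\Big)\le C\sqrt L\,e^{\Lambda(u,-1/\sqrt k)-\Lambda(u,0)}\le C\sqrt L\,e^{-c\sqrt L}.$$

So $\mathbb E[\Phi\mid M\ge x]\ge c\sqrt{kL}$ for $L\ge C$. Since $t\sqrt k\le1$, the right side of (6) is at least $c\sqrt{ksL/n}$.

(b) Let $W=\rho/2$ on $[0,1/2]^2$, and $W=0$ elsewhere. Its degree function has standard deviation $\rho/8$. To obtain $W'$, make each node a hub independently with probability $1/(10n)$, and join any pair containing a hub when $Y_{ij}\le\rho$. For large $n$, both graphons lie in $\mathcal W(\rho,1/10)$. The two observed graphs coincide with probability at least $0.9$.

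Let $N=\binom k2$ and $y_j=N\rho/2+j\kappa/10$. Let $j_*=\lceil K\sqrt{k/\rho}\rceil$ for a large constant $K$. For every $y$,

$$2^{-k}P(\mathrm{Bin}(N,\rho/2)\ge y)\le p_W(y)\le P(\mathrm{Bin}(N,\rho/2)\ge y).$$

Since $\kappa\to\infty$, we have $y_{j_*}-y_0=o(N\rho)$. Standard binomial estimates then give, for large $n$ and with constants independent of $K$,

$$p_W(y_0)\ge2^{-k-2},\qquad e^{-CK^2k}\le p_W(y_{j_*})\le e^{-cK^2k}.$$

Also $(40n)^{j_*}\le e^{4Kk}$, because $\log n\le\sqrt{k\rho}$. For large $K$, some $1\le j\le j_*$ must therefore satisfy $p_W(y_j)\le p_W(y_{j-1})/(40n)$. Take $x=y_j$, which is at most $3N/4$.

Condition on the positions and edges of $G(k,W)$, and suppose that $M\ge y_{j-1}$. Hubs only add edges, so if $M>3N/4$, the graph with hubs has mass at least $x$.

Otherwise, some node has at least $(k-1)/4$ non-neighbors. It is a hub with probability $1/(10n)$. It then gains each missing edge independently with probability at least $\rho/2$, and so gains at least $\kappa/10$ edges with probability at least $1/2$. In both cases the conditional probability of reaching mass $x$ is at least $1/(20n)$. Hence

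$$p_{W'}(x)\ge p_W(y_{j-1})/(20n)\ge2p_W(x)\ge e^{-Ck}.$$

The observed laws are within total variation distance $0.1$, which proves the claim.

(c) Make each node a hub with probability $\eta$, and join exactly the pairs that contain a hub. Choose $\eta$ so that $1-(1-\eta)^k=q$. Then $q\le k\eta\le2q$.

For $W'$, use $\eta'=(1+\varepsilon)\eta$ with $\varepsilon^2=s/(4n\eta)$, so that $ks/(8nq)\le\varepsilon^2\le1/4$. The relative entropy is at most $n\eta^2\varepsilon^2/(\eta'(1-\eta'))\le s/2$. Finally,

$$p_{W'}(1)-q\ge k\eta\varepsilon(1-\eta')^{k-1}\ge q\varepsilon/2.\qquad∎$$

### Proof of Proposition 1

For $1<y<\sqrt a$, put $x=\mathbb EM+y\sqrt{2\ell\operatorname{Var}M}$. Its saddle point is $O(\sqrt{\ell/k})=o(1)$. Taylor expansion and Lemma 1 give $L(x)=(1+o(1))\ell y^2$.

If the stated curves existed, then $H_n(y)=-\ell^{-1}\log q(x)$ would converge pointwise to $y^2$. This limit is finite and strictly increasing. So every compact subinterval of $(1,\sqrt a)$ would eventually correspond to points inside the support of the GP distribution.

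The reciprocal hazard rate of a GP distribution is affine, so $1/H_n'$ is affine there. Each $H_n$ is thus convex or concave, and pointwise convergence forces $H_n'(y)\to2y$ in the interior. But affine functions cannot converge to $1/(2y)$ on an interval. ∎
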